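# LPGD Is Complete for Coordinate-Free Backpropagation with Few Solver Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Paulus, Martius and Musil (2024) showed that many replacements for the derivative of an optimization layer are instances of *Lagrangian Proximal Gradient Descent* (LPGD). We prove a converse. We consider randomized, adaptive backward passes that query a black-box solver by piecewise analytic rules and combine its answers with bounded weights. Suppose that such passes use $k$ calls on $n$ variables, with $n-k\to\infty$. Suppose also that their expected output meets a closed convex requirement that is independent of coordinates and applies separately to independent parts of a problem. Then one fixed mixture of LPGD updates, possibly with infinite temperatures, meets the same requirement in every dimension, up to ties. This mixture can be sampled with two solves. The result holds for convex layers with bounded feasible sets, and for linear programs if the sign of the cost may be reversed. The threshold $n$ is sharp in the underlying reduction, which allows weights that grow with $n$. For linear programs and a fixed number of calls, we also give an approximate normal form under rotation invariance alone.

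## 1 Introduction

An optimization layer maps predicted parameters to the solution of an optimization problem. Its derivative often vanishes, so training needs a substitute. Several substitutes were developed independently, in graphical models (Domke, 2010), structured prediction (McAllester et al., 2010), combinatorial deep learning (Vlastelica et al., 2020) and operations research (Elmachtoub & Grigas, 2022).

Paulus et al. (2024) placed these methods in a single framework, LPGD. It adds a multiple $\tau$ of the loss gradient to the cost, solves again, and takes a difference of solutions. This needs one extra solver call, whereas a full finite-difference Jacobian needs one per parameter. Their unification leaves a natural question open. *What else can a cheap backward pass do?* It could query in random directions, reuse earlier solutions, or search for a good temperature $\tau$. Between two calls and $n$ calls there appears to be room for many methods.

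Our main result is that this room is empty for guarantees with two properties. First, the guarantee does not depend on the coordinates in which the problem is written. Second, if the problem consists of independent parts, the guarantee holds for each part. We prove that every closed convex guarantee of this kind that is achievable in expectation with $n-\omega(1)$ calls and bounded weights is also achieved, up to ties, by a fixed mixture of LPGD updates (Theorem 5.1). The algorithm itself need not have any symmetry. We require only that it is a black-box procedure with piecewise analytic query rules.

This gives a dichotomy for coordinate-free update rules that treat independent parts independently. Either the rule agrees almost everywhere with an LPGD mixture, or approximating it with bounded weights and small constant bias takes $n-O(1)$ calls. We then show that cheap deterministic rules of this kind cannot adapt their temperature, and that their surrogate losses are mixtures of Lagrange-Moreau envelopes. We exhibit a training signal that no algorithm can guarantee with $n-3$ calls, although $n+1$ calls suffice with large weights. Finally, for linear programs and a fixed number of calls, we show that a Euclidean metric adds only Gaussian noise and linear feedback of earlier solutions, up to arbitrarily small error on any finite set of problems.

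## 2 Related work

The closest work is Paulus et al. (2024), which derives LPGD and shows that it contains the methods above and is closely tied to Fenchel-Young losses (Blondel et al., 2020). Huang & Gupta (2024) study the corresponding losses statistically. Other methods use random perturbations (Berthet et al., 2020; Niepert et al., 2021), adaptive temperatures (Minervini et al., 2023) or projections (Sahoo et al., 2023). Spitzer & Sanson (2026) examine how perturbation methods depend on the scale of the costs. These works analyze particular methods. We know of no earlier result that limits all black-box backward passes to the LPGD family.

Characterizations by invariance are familiar elsewhere. Examples are the Steiner point of a convex body (Schneider, 1971) and B-series integrators, which are characterized by affine equivariance (McLachlan et al., 2016). Our condition on independent parts resembles the axiom by which Sandomirskiy, Sung, Tamuz and Wincelberg characterize mixed logit choice rules. We assume neither continuity in the problem nor equivariance under singular maps. The bound on solver calls takes their place.

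Our proofs draw on oracle lower bounds (Nemirovski & Yudin, 1983) and on Gaussian conditioning (Bayati & Montanari, 2011; Bolthausen, 2014). Reductions of general algorithms to a canonical family are known for first-order methods (Celentano et al., 2020) and for matrix-vector queries (Chewi et al., 2023). Theorem 6.5 is in that tradition. The new ingredient behind Theorem 5.1 is a random optimization problem that hides a given problem from an exact oracle for almost $n$ calls.

## 3 Problem Setup

**Layers.** An *instance* in dimension $n$ is a triple $I=(\Omega,c,g)$. Here $\Omega:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, with bounded domain. We write $X$ for the closure of this domain. The forward pass solves

$$\min_x\ \langle c,x\rangle+\Omega(x),$$

and $g\in\mathbb R^n$ is the gradient of the loss at the solution. We treat two classes. The *convex class* contains all instances. The *linear class* contains those in which $\Omega$ is the indicator function of a polytope. Each result holds for either class unless we say otherwise.

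For an invertible matrix $M$, the *reformulation* of $I$ is

$$MI=(\Omega\circ M^{-1},\,M^{-\top}c,\,M^{-\top}g).$$

The *batch* $I\times I'$ has the function $\Omega(x)+\Omega'(x')$, the cost $(c,c')$ and the loss gradient $(g,g')$.

**Algorithms.** An *oracle* answers a query $q$ with an extreme point of $\arg\min_x\langle q,x\rangle+\Omega(x)$. Ties are broken by a fixed Borel rule that depends only on this set.

An *algorithm* in dimension $n$ receives $c$, $g$ and a random seed, but not $\Omega$. It asks $k$ adaptive queries $q_1,\dots,q_k$, receives the exact answers $a_1,\dots,a_k$, and returns

$$\sum_{j=1}^k\lambda_ja_j\qquad\text{with}\qquad\sum_{j=1}^k\lambda_j=0 .$$

The queries and the coefficients $\lambda_j$ are Borel functions of everything seen so far. The algorithm has *weight* at most $K$ if $\mathbb E\big(\sum_j|\lambda_j|\big)^2\le K^2$ whenever $\|c\|,\|g\|\le1$.

We take the queries to be distinct. In the linear class we take them to be nonzero with distinct directions. Repeated calls can be cached, and short runs can be padded.

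We also assume that the query rules are *piecewise analytic*: for each seed and input, $q_j$ is a real-analytic function of $(a_1,\dots,a_{j-1})$ on an open set of full measure. Every halting program built from arithmetic, comparisons and elementary functions has this property.

**Specifications.** A *specification* assigns to every instance a closed convex set $\mathcal G(I)\subseteq\mathbb R^n$ of acceptable updates, subject to two conditions.

* **(S1) Coordinate freedom.** $\mathcal G(MI)=M\mathcal G(I)$ for every invertible $M$. In the convex class we also require $\mathcal G(\Omega,c,g)=\mathcal G(\Omega+\langle c,\cdot\rangle,0,g)$, since both triples describe the same problem.
* **(S2) Batch consistency.** $\mathcal G(I\times I')\subseteq\mathcal G(I)\times\mathcal G(I')$.

A specification may prescribe a single update. It may also just impose inequalities, such as $\langle g,b\rangle\le0$ on the update $b$. Any closed convex requirement satisfying (S1) becomes a specification once it is imposed on every independent part of an instance.

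An algorithm *meets $\mathcal G$ with bias $\varepsilon$* if its expected output lies in $\mathcal G(I)+\varepsilon(X-X)$ for every instance in its dimension and every oracle.

## 4 Background: LPGD and Its Mixtures

Let $V(q)=\min_x\langle q,x\rangle+\Omega(x)$. Up to a constant, the Lagrange-Moreau envelope of the linearized loss is $(V(c+\tau g)-V(c))/\tau$. It is the lower envelope for $\tau>0$ and the upper envelope for $\tau<0$. Its gradient in $c$ is the LPGD update $(x(\tau)-x(0))/\tau$, where $x(\tau)$ solves the problem with cost $c+\tau g$.

We use a compact space $\mathbb T$ of *temperatures*, with solution sets $X(\tau)$.

* In the convex class, $\mathbb T=[-\infty,\infty]$. For finite $\tau$, $X(\tau)$ is the solution set for the cost $c+\tau g$. The Frank-Wolfe limits are $X(\pm\infty)=\arg\min_{x\in X}\langle\pm g,x\rangle$.
* In the linear class, $\mathbb T$ is the unit circle, and $X(\alpha,\beta)$ is the solution set for the cost $\alpha c+\beta g$. Points with $\alpha\ge0$ are the temperatures $\beta/\alpha$ above. The other points give LPGD at the reversed cost $-c$.

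A *mixture* is a pair $\nu=(\nu^+,\nu^-)$ of nonnegative finite measures on $\mathbb T$ with equal mass $\mu$. Its *weight* is $2\mu$. An instance is *tie-free for $\nu$* if $X(\tau)=\{x(\tau)\}$ for $(\nu^++\nu^-)$-almost every $\tau$. The update of the mixture is then

$$B_\nu(I)=\int x(\tau)\,d(\nu^+-\nu^-)(\tau).\tag{1}$$

Since the masses agree, we may subtract the forward solution from the integrand. Thus (1) is a signed mixture of LPGD differences.

A mixture has an unbiased estimator with two solves: draw $\tau^\pm$ from $\nu^\pm/\mu$ and return $\mu\,(x(\tau^+)-x(\tau^-))$. In the convex class, a solve at $\tau=\pm\infty$ is a linear minimization over $X$.

Concave functions are differentiable almost everywhere. Hence, by Fubini's theorem, for every $\Omega$ almost every $(c,g)$ is tie-free for $\nu$. To cover ties as well, put $\sigma(\tau,h)=\max_{x\in X(\tau)}\langle h,x\rangle$ and

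$$\mathcal U_\nu(I)=\Big\{b:\ \langle h,b\rangle\le\int\sigma(\tau,h)\,d\nu^++\int\sigma(\tau,-h)\,d\nu^-\ \text{ for all }h\Big\}.\tag{2}$$

This compact convex set contains the update (1) for every way of breaking ties. It equals $\{B_\nu(I)\}$ on tie-free instances.

**Example 1** (Known methods). Blackbox Backpropagation has $\nu^+=\delta_\tau/\tau$ and $\nu^-=\delta_0/\tau$. The average LPGD update has $\nu^\pm=\delta_{\pm\tau}/(2\tau)$. The SPO+ gradient, with $g$ the true cost, has $\nu^+=2\delta_\infty$ and $\nu^-=2\delta_{-1/2}$.

## 5 Completeness of LPGD

### 5.1 One Mixture for All Problems

Solution sets transform correctly under reformulation and factor over batches. Therefore $\mathcal U_\nu$ is a specification, and two solves meet it. Our main theorem is the converse. All proofs are in Appendix B.

**Theorem 5.1** (Completeness). *Let $\mathcal G$ be a specification and $K<\infty$. Suppose that for each $i$ some algorithm in dimension $n_i$, with $k_i$ calls and weight at most $K$, meets $\mathcal G$ with bias $\varepsilon_i$. Suppose that $n_i-k_i\to\infty$ and $\varepsilon_i\to0$. Then there is a single mixture $\nu$ of weight at most $K$ such that*

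$$\mathcal U_\nu(I)\cap\mathcal G(I)\ne\emptyset$$

*for every instance $I$ in every dimension. In particular, $B_\nu(I)\in\mathcal G(I)$ whenever $I$ is tie-free for $\nu$.*

The mixture is no heavier than the algorithms it replaces, and it has no bias. The contrapositive is a lower bound. If no mixture has the stated property, then for every $K$ there are constants $\varepsilon>0$ and $C$ such that, in every dimension $n$, meeting $\mathcal G$ with weight $K$ and bias $\varepsilon$ takes more than $n-C$ calls.

### 5.2 Hiding a Problem in a Batch

A *disguise* of $I$ is an instance $M(I\times J)$, where $J$ belongs to the same class. In the convex class we first absorb $c$ into $\Omega$. If an algorithm returns $b$ on the disguise, the update it *assigns to $I$* is the first block of $M^{-1}b$. The next result involves no invariance assumption.

**Theorem 5.2** (Collapse). *Let $I$ have dimension $d$. Consider an algorithm with $k$ calls and weight at most $K$ in dimension $n\ge d+\max(k,2)$. There are a mixture $\nu$ of weight at most $K$ and a sequence of random disguises of $I$, with oracles, along which the expected update assigned to $I$ converges to a point of $\mathcal U_\nu(I)$.*

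*Consequently, if the algorithm meets a specification $\mathcal G$ with bias $\varepsilon$, then $\mathcal U_\nu(I)$ intersects $\mathcal G(I)+\varepsilon(X-X)$.*

The disguise makes $I$ very thin in all directions that $c$ and $g$ do not measure. A typical query then acts on $I$ like an LPGD query. Thinness alone is not enough, because an algorithm with exact answers can find the thin directions and rescale them. The random partner $J$ prevents this. Its answer to each new query has a density in all of $\mathbb R^n$, given the earlier answers, even though $J$ occupies only an $(n-d)$-dimensional subspace. This lasts for $n-d$ calls.

## 6 Analysis

We now derive consequences of completeness. The first concerns deterministic methods, which might try to tune the temperature to the instance.

**Corollary 6.1.** *Suppose that in every dimension a deterministic algorithm with $k$ calls and weight at most $K$ meets a specification $\mathcal G$ without bias, where $k$ and $K$ are fixed. Then there are fixed temperatures $\tau_1,\dots,\tau_k$ and fixed coefficients with $\sum_j\lambda_j=0$ and $\sum_j|\lambda_j|\le K$ such that $\mathcal G(I)$ intersects $\sum_j\lambda_jX(\tau_j)$ for every $I$.*

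Next, completeness identifies surrogate losses as well as updates.

**Corollary 6.2.** *Assume the hypotheses of Theorem 5.1 in the convex class, and fix $\Omega$. Let $S(c,g)$ be locally Lipschitz in $c$, with $\mathcal G(\Omega,c,g)=\{\nabla_cS(c,g)\}$ for almost every $(c,g)$. Then, for almost every $g$ and all $c$,*

$$S(c,g)-S(0,g)=\int\big[V(c+\tau g)-V(\tau g)\big]\,d(\nu^+-\nu^-)(\tau),$$

*where the integrand at $\pm\infty$ is $\langle c,x(\pm\infty)\rangle$.*

Thus $S$ is a signed mixture of rescaled Lagrange-Moreau envelopes and their limits, up to terms that do not depend on the predicted cost. One further requirement selects the lower envelopes.

**Corollary 6.3.** *Assume the hypotheses of Theorem 5.1. Suppose that $\mathcal G(I)=\{0\}$ for every linear program in which $c$ and $g$ have the same unique minimizer. Then $\nu^+-\nu^-$ is concentrated on the temperatures $[0,\infty]$.*

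The blind spots of LPGD are therefore shared, in some formulation, by every cheap method.

**Example 2** (An invisible improvement). Let $I_0$ be the linear program with

$$X=\operatorname{conv}\{(1,0,0),\,(0,1,0),\,(-1,-1,0),\,(0,0,1)\},\qquad c=e_1,\qquad g=-e_2 .$$

The forward solution $(-1,-1,0)$ has linearized loss $1$. Lowering $c_3$ below $-1$ makes the apex $(0,0,1)$ optimal, with loss $0$. A useful update should therefore have a positive third coordinate. However, the apex projects into the interior of the base triangle, so it is optimal at no temperature. Every LPGD mixture has third coordinate zero.

In the linear class, let $\mathcal G_0(I)$ be the set of updates that assign to $I_0$ a third coordinate of at least $1$, for every representation $I=M(I_0\times J)$. The partner $J$ may be absent. This is a specification.

**Proposition 6.4.** *Let $n\ge5$. No algorithm of finite weight with at most $n-3$ calls meets $\mathcal G_0$ with bias below $1$. Some algorithm with $n+1$ calls and weight at most $n2^{n+1}$ meets $\mathcal G_0$ without bias.*

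Hence the number of calls allowed in Theorem 5.2 is sharp up to an additive constant.

**Example 3** (Entropic barrier). In the linear class, let $m(c)$ be the mean of the density proportional to $e^{-\langle c,x\rangle}$ on $X$. The Fenchel-Young gradient for the entropic barrier (Bubeck & Eldan, 2015) gives the specification $\mathcal G(I)=\arg\min_{x\in X}\langle g,x\rangle-m(c)$. Its third coordinate on $I_0$ is nonzero. By Theorem 5.2, approximating it within a small constant bias takes at least $n-2$ calls for $n\ge5$.

**Example 4** (Perturbed optimizers). Replace $m(c)$ by the expected solution for the cost $c+Z$, where $Z$ is standard Gaussian (Berthet et al., 2020). This rule satisfies (S2), needs two calls, and has a nonzero third coordinate on $I_0$. It is not an LPGD mixture, so (S1) cannot be dropped.

The last example is still invariant under rotations, which raises the question of what a Euclidean metric can add. A *linear scheme* draws independent standard Gaussian vectors $Z_1,\dots,Z_k$, queries

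$$q_j=\alpha_jc+\beta_jg+\sum_{i<j}\gamma_{ji}a_i+\sum_{i\le j}\eta_{ji}Z_i,\tag{3}$$

and returns $\sum_j\lambda_ja_j$. All scalar coefficients are fixed in advance, and repeated or zero queries are allowed.

**Theorem 6.5.** *In the linear class, let the closed convex sets $\mathcal G(I)$ satisfy (S2), and (S1) for orthogonal $M$. Fix $k$ and $K$. Suppose that in every dimension a $k$-call algorithm meets $\mathcal G$ without bias and has $\sum_j|\lambda_j|\le K$ on every run.*

*Then, for every finite set of instances and every $\varepsilon>0$, there is a distribution over $k$-call linear schemes with $\sum_j\lambda_j=0$ and $\sum_j|\lambda_j|\le K$ whose expected output lies in $\mathcal G(I)+\varepsilon(X-X)$ on each of these instances, under lexicographic tie-breaking.*

## 7 Conclusion

LPGD was introduced as a common form of several successful methods. We have shown that this form is forced in our black-box model. For coordinate-free, batch-consistent convex guarantees on the expected update, an algorithm with bounded weight and $n-\omega(1)$ calls achieves nothing beyond a fixed LPGD mixture, up to ties. Designing such a method amounts to choosing a signed measure on a one-dimensional space of temperatures. The theorem also identifies what a stronger method must use, such as a metric on solutions, known problem structure, growing weights, or about as many solves as there are variables.

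## A Limitations

Our results concern the expected output of a backward pass. They do not compare variances or prove convergence of training.

The oracle returns only primal solutions, and only the linear term can be queried. Methods that read the constraints or use dual variables are outside the model. So are methods that call a projection, including the quadratically augmented form of LPGD. Updates to constraint parameters are addressed only through the surrogate in Corollary 6.2.

The disguises in Theorem 5.2 become arbitrarily ill-conditioned. A method that uses a metric may therefore do better on a particular, well-scaled formulation. Theorem 6.5 uses only rotations, but its conclusion is approximate and its distribution depends on the finite set of instances.

The weight in Proposition 6.4 grows with $n$. We do not know whether $O(n)$ calls and bounded weight can meet a specification that no mixture meets.

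## B Proofs

We use two continuity facts.

First, if costs $q_m$ converge to $q$, then every accumulation point of minimizers for $q_m$ is a minimizer for $q$. This follows from lower semicontinuity. The map $\tau\mapsto X(\tau)$ has a closed graph at $\pm\infty$ as well. To see this, divide the optimality inequality by $|\tau|$ and use that $\Omega$ is bounded below. Hence $\sigma(\cdot,h)$ is bounded and upper semicontinuous.

Second, the set $\mathcal M_K$ of mixtures of weight at most $K$ is compact and metrizable in the weak topology. The portmanteau theorem, applied to (2), gives

$$\nu_i\to\nu,\quad b_i\to b,\quad b_i\in\mathcal U_{\nu_i}(I)\quad\Longrightarrow\quad b\in\mathcal U_\nu(I).\tag{4}$$

For fixed $I$, the sets $\mathcal U_\nu(I)$ with $\nu\in\mathcal M_K$ are uniformly bounded.

### B.1 The Random Partner

Fix $k$ and $N$ with $\max(k,2)\le N\le n$. Put $\kappa=1$ in the convex class and $\kappa=0$ in the linear class. Call a list of vectors *admissible* if they are distinct ($\kappa=1$), or nonzero with distinct directions ($\kappa=0$).

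Let $f_\xi$ be the polynomial on $\mathbb R^N$ of degree at most $2k$ with coefficient vector $\xi$. Define

$$\rho(z)=\sqrt{\kappa+\|z\|^2},\qquad V_\xi(z)=-\rho(z)\big(1+f_\xi(z/\rho(z))\big).$$

If $\kappa=0$, set $V_\xi(0)=0$ and use the convention $\nabla V_\xi(0)=0$. We need two properties.

*Interpolation.* For admissible $z_1,\dots,z_j$ with $j\le k$, the affine map $\xi\mapsto(\nabla V_\xi(z_i))_{i\le j}$ is onto. Indeed, with $p=z/\rho(z)$,

$$-\nabla V_\xi(z)=(1+f_\xi(p))\,p+(\mathrm{Id}-pp^\top)\nabla f_\xi(p).$$

The choices $\nabla f_\xi(p)=t$ and $f_\xi(p)=\langle p,t\rangle$ make the right side equal to $p+t$. The points $p_i=z_i/\rho(z_i)$ are distinct. Values and gradients at these points can be prescribed by a polynomial $\sum_iL_i^2R_i$, where $L_i$ has degree at most $k-1$ with $L_i(p_l)=\delta_{il}$, and $R_i$ is affine.

*Concavity.* For small $\|\xi\|$, the function $V_\xi$ is concave and Lipschitz. Consider the function

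$$(z,t)\mapsto\|(z,t)\|\,\big(1+f_\xi(z/\|(z,t)\|)\big)$$

on $\mathbb R^{N+1}$. It is positively homogeneous and smooth away from the origin. On the unit sphere its Hessian annihilates the radial direction, and it equals $\mathrm{Id}+O(\|\xi\|)$ on the tangent space. So it is convex for small $\|\xi\|$. Its restriction to $t=\kappa$ is $-V_\xi$.

**Lemma B.1.** *Let $A$ be a standard Gaussian $n\times N$ matrix, and let $\xi$ be independent of $A$ and have a density. Let each $q_j$ be a Borel function of $y_1,\dots,y_{j-1}$, such that $q_1,\dots,q_k$ are always admissible, and put*

$$y_j=A\,\nabla V_\xi(A^\top q_j).$$

*Then $(y_1,\dots,y_k)$ has a density on $(\mathbb R^n)^k$. Moreover, $A^\top$ is almost surely injective on the span of the queries.*

*Proof.* Both claims concern null sets, so we may assume that $\xi$ is standard Gaussian. Write

$$z_j=A^\top q_j,\qquad s_j=\nabla V_\xi(z_j),\qquad S_j=\operatorname{span}(q_1,\dots,q_j),\qquad U_j=\operatorname{span}(s_1,\dots,s_j).$$

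Reveal $z_1,s_1,y_1,z_2,\dots$ in this order. Each is an affine function of $A$ alone or of $\xi$ alone, with coefficients determined by the earlier ones. Given any initial segment, $A$ and $\xi$ are therefore independent Gaussians conditioned on affine equations. In particular, once $A^\top$ is known on a subspace $S$ and $A$ is known on a subspace $U$, the matrix $A$ is distributed as

$$\text{a known matrix}+\Pi_{S^\perp}A'\,\Pi_{U^\perp},\tag{5}$$

where $A'$ is standard Gaussian and $\Pi$ denotes orthogonal projection.

We show by induction that $y_j$ has a conditional density given the earlier rounds, and that almost surely

$$\text{no nonzero }q\in S_j\text{ is orthogonal to all of }y_1,\dots,y_j.\tag{6}$$

Statement (6) is vacuous for $j=0$. Assume it for $j-1$. Since $\langle q,y_i\rangle=\langle A^\top q,s_i\rangle$, it implies that $A^\top$ is injective on $S_{j-1}$ and that $A^\top S_{j-1}\cap U_{j-1}^\perp=\{0\}$.

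If $q_j\notin S_{j-1}$, then by (5) the vector $z_j$ is a nondegenerate Gaussian on a translate of $U_{j-1}^\perp$. This translate has dimension at least $N-j+1\ge1$, and it meets $A^\top S_{j-1}$ in at most one point. So $A^\top$ is almost surely injective on $S_j$. The same is trivially true if $q_j\in S_{j-1}$.

It follows that $z_1,\dots,z_j$ are admissible. By interpolation, $s_j$ has a conditional density on $\mathbb R^N$, given $z_j$ and the earlier rounds. In particular, $s_j\notin U_{j-1}$ almost surely.

The component $\Pi_{S_j}y_j$ is the image of $s_j$ under the known map $\Pi_{S_j}A$. This map is onto $S_j$, because $A^\top$ is injective there. So this component has a density on $S_j$. Given also $s_j$, formula (5) shows that $\Pi_{S_j^\perp}y_j$ is a nondegenerate Gaussian on $S_j^\perp$. Hence $y_j$ has a conditional density on $\mathbb R^n$.

Finally, the vectors of $S_j$ orthogonal to $y_1,\dots,y_{j-1}$ form a subspace of dimension at most one, determined by the earlier rounds. If it is a line, then $y_j$ is almost surely not orthogonal to it. This proves (6). ∎

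### B.2 Proof of Theorem 5.2

Put $N=n-d$. In the convex class, absorb $c$ into $\Omega$, so that $c=0$. This does not change the sets $X(\tau)$. Let $\hat x(q)$ be the lexicographically smallest solution of $I$ for the cost $q$.

**Step 1: the disguises.** Draw the following objects independently:

* a standard Gaussian $n\times N$ matrix $A$;
* a vector $\xi$, uniform in a ball around $0$ on which $V_\xi$ is concave;
* vectors $u=(1,0,\tilde u)$ and $v=(0,1,\tilde v)$, with $\tilde u,\tilde v$ standard Gaussian in $\mathbb R^{n-2}$;
* an $n\times d$ matrix $W$ whose first two rows vanish and whose other entries are standard Gaussian.

Set

$$E=uc^\top+vg^\top,\qquad E_m=E+W/m,\qquad M_m=[\,E_m\ \ A\,].$$

Since $n-2\ge d$, the matrix $E_m$ is almost surely injective. Hence $M_m$ is almost surely invertible.

Let $\Omega_\xi(y)=\sup_z\,[V_\xi(z)-\langle z,y\rangle]$. It has bounded domain because $V_\xi$ is Lipschitz. By conjugate duality, its unique solution for the cost $z$ is $\nabla V_\xi(z)$, provided $z\ne0$ when $\kappa=0$.

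The partner $J_m$ has cost $A^\top e_1$ and loss gradient $A^\top e_2$. In the convex class, its function is $\Omega_\xi$. In the linear class, its feasible set is the polytope $\operatorname{conv}\{\nabla V_\xi(\zeta_i):i\le m\}$, where $(\zeta_i)$ is a fixed dense sequence in the unit sphere. These polytopes increase to a dense subset of the domain of $\Omega_\xi$. In both classes, the lexicographic oracle $\hat s_m$ of $J_m$ satisfies

$$\hat s_m(z_m)\to\nabla V_\xi(z)\qquad\text{whenever }z_m\to z\quad(\text{with }z\ne0\text{ if }\kappa=0).\tag{7}$$

We have $E_m^\top e_1=c$ and $E_m^\top e_2=g$. So the disguise $M_m(I\times J_m)$ always has cost $e_1$ and loss gradient $e_2$. We equip it with the oracle

$$q\mapsto E_m\,\hat x(E_m^\top q)+A\,\hat s_m(A^\top q).$$

Let $q_j^m$, $a_j^m$ and $\lambda_j^m$ be the queries, answers and coefficients on this disguise. The update assigned to $I$ is

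$$\sum_j\lambda_j^mx_j^m,\qquad\text{where }x_j^m=\hat x(E_m^\top q_j^m).$$

**Step 2: the limiting run.** Fix the seed. Run the query rules on the input $(e_1,e_2)$ with the answers

$$a_j=E\,\hat x(E^\top q_j)+A\,\nabla V_\xi(A^\top q_j).$$

Given $(u,v)$, Lemma B.1 applies to the second summands. The first summand is a function of the earlier answers, and such triangular shifts preserve Lebesgue measure. Hence $(a_1,\dots,a_k)$ has a density given $(u,v)$. It follows that

$$(\tilde u,\tilde v,a_1,\dots,a_k)\ \text{ has a joint density.}\tag{8}$$

Note that $E^\top q=\langle q,u\rangle c+\langle q,v\rangle g$. Define the *temperature of $q$* as $\langle q,v\rangle$ in the convex class. In the linear class, define it as the direction of $(\langle q,u\rangle,\langle q,v\rangle)$, if this vector is nonzero.

Call a finite temperature or direction $\tau$ a *jump* if $x\mapsto(\langle c,x\rangle,\langle g,x\rangle)$ is not constant on $X(\tau)$. There are only countably many jumps. In the convex class they are the kinks of the concave function $\tau\mapsto V(\tau g)$. In the linear class they are the edge normals of the planar image of $X$.

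For a jump $\tau$, let $L_\tau$ be the set of queries in $\operatorname{span}(e_1,e_2)$ with temperature $\tau$. It is a line or an open ray, and it does not depend on $(u,v)$. We claim that almost surely the following hold for every $j$.

(a) The $j$-th query rule is analytic near $(a_1,\dots,a_{j-1})$.

(b) The temperature $\tau_j$ of $q_j$ is defined. If it is a jump, then $q_j\in L_{\tau_j}$.

(c) If $q_j\in L_\tau$ for a jump $\tau$, then the $j$-th query rule takes values in $L_\tau$ on a neighborhood of $(a_1,\dots,a_{j-1})$.

Claim (a) is immediate from (8).

For (b), fix the answers, and hence $q_j$. If $q_j\in\operatorname{span}(e_1,e_2)$, then (b) holds for all $(u,v)$. Otherwise $(\langle q_j,u\rangle,\langle q_j,v\rangle)$ is a surjective affine function of $(\tilde u,\tilde v)$. So the temperature is defined and is not a jump for almost every $(\tilde u,\tilde v)$. Fubini's theorem and (8) give (b).

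For (c), consider a connected open set on which the query rule is analytic. The preimage of a line is either this whole set or a null set. There are countably many components and countably many jumps, and a ray is open in its line. So (8) gives (c).

**Step 3: convergence of the runs.** We show by induction on $j$ that almost surely

$$a_j^m\to a_j\qquad\text{and}\qquad\operatorname{dist}\big(x_j^m,X(\tau_j)\big)\to0.\tag{9}$$

By the induction hypothesis and (a), we have $q_j^m\to q_j$. Therefore $E_m^\top q_j^m\to E^\top q_j$, which gives the second limit. By (7) and the injectivity in Lemma B.1, the partner's part of $a_j^m$ converges to the second summand of $a_j$.

It remains to show that $E_mx_j^m\to E\,\hat x(E^\top q_j)$. If $\tau_j$ is not a jump, then $E$ is constant on $X(\tau_j)$, and the claim follows from the second limit in (9). If $\tau_j$ is a jump, then (b) and (c) give $q_j^m\in L_{\tau_j}$ for large $m$. In that case $W^\top q_j^m=0$, and the solution set for the cost $E_m^\top q_j^m$ is exactly $X(\tau_j)$. Thus $x_j^m=\hat x(E^\top q_j)$ for large $m$.

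This proves (9) for each seed. By Fubini's theorem it holds almost surely jointly with the seed.

**Step 4: the mixture.** Take expectations over both the seed and the disguise, and define

$$b_m=\mathbb E\sum_j\lambda_j^mx_j^m,\qquad\nu_m^\pm=\mathbb E\sum_j(\lambda_j^m)^\pm\,\delta_{\tau_j}.$$

The coefficients sum to zero, and the input $(e_1,e_2)$ consists of unit vectors. So $\nu_m\in\mathcal M_K$.

Let $b_m'$ be obtained from $b_m$ by replacing each $x_j^m$ with its nearest point in $X(\tau_j)$. Then $b_m'\in\mathcal U_{\nu_m}(I)$ by (2). The Cauchy-Schwarz inequality, (9) and bounded convergence give

$$\|b_m-b_m'\|\le K\Big(\mathbb E\max_j\operatorname{dist}\big(x_j^m,X(\tau_j)\big)^2\Big)^{1/2}\to0 .$$

Along a subsequence, $\nu_m\to\nu$ and $b_m\to b$. By (4), $b\in\mathcal U_\nu(I)$.

Now suppose that the algorithm meets $\mathcal G$ with bias $\varepsilon$. For each fixed disguise, (S1) and (S2) place the expected update assigned to $I$ in $\mathcal G(I)+\varepsilon(X-X)$. This set is closed and convex, so it contains every $b_m$ and also $b$. ∎

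### B.3 Proof of Theorem 5.1

For each instance, define

$$F(I)=\{\nu\in\mathcal M_K:\ \mathcal U_\nu(I)\cap\mathcal G(I)\ne\emptyset\}.$$

This set is closed, by (4) and the uniform boundedness of the sets $\mathcal U_\nu(I)$.

It is also nonempty. For large $i$, Theorem 5.2 applies to $I$ and the $i$-th algorithm. It yields $\nu_i\in\mathcal M_K$ and a point

$$b_i\in\mathcal U_{\nu_i}(I)\cap\big(\mathcal G(I)+\varepsilon_i(X-X)\big).$$

Pass to a convergent subsequence. Since $\varepsilon_i\to0$ and $\mathcal G(I)$ is closed, (4) shows that the limiting mixture lies in $F(I)$.

The solution sets of a batch are products. Taking directions of the form $(h,0)$ and $(0,h')$ in (2) gives $\mathcal U_\nu(I\times I')\subseteq\mathcal U_\nu(I)\times\mathcal U_\nu(I')$. Together with (S2), this implies

$$F(I\times I')\subseteq F(I)\cap F(I').$$

So the closed sets $F(I)$ have the finite intersection property in the compact space $\mathcal M_K$. Any mixture in their common intersection proves the theorem. ∎

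### B.4 Proofs of the Corollaries

*Proof of Corollary 6.1.* Consider the compact space of tuples $(\lambda_j,\tau_j)_{j\le k}$ with $\sum_j\lambda_j=0$ and $\sum_j|\lambda_j|\le K$. Let $F'(I)$ consist of the tuples for which $\mathcal G(I)$ intersects $\sum_j\lambda_jX(\tau_j)$. This set is closed, and $F'(I\times I')\subseteq F'(I)\cap F'(I')$.

Run the construction of Section B.2 in a large enough dimension, and fix an outcome for which all $M_m$ are invertible and (9) holds. The algorithm is deterministic, so $\sum_j\lambda_j^mx_j^m\in\mathcal G(I)$ for every $m$. A convergent subsequence shows that $F'(I)\ne\emptyset$. Compactness finishes the proof as in Section B.3. ∎

*Proof of Corollary 6.2.* For almost every $g$, the points $x(\pm\infty)$ are unique and almost every $c$ is tie-free for $\nu$. The integrands vanish at $c=0$ and are Lipschitz in $c$, uniformly in $\tau$. By dominated convergence, the right side has gradient $B_\nu(I)$ at every tie-free $c$. By Theorem 5.1, this equals $\nabla_cS$ almost everywhere. Two locally Lipschitz functions that vanish at $0$ and have the same gradient almost everywhere coincide. ∎

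*Proof of Corollary 6.3.* On linear programs, a temperature $\tau\in[-\infty,\infty]$ can be identified with the direction of $(1,\tau)$ or its limit. So in both classes we may view $\nu^\pm$ as measures on the circle. The temperatures $[0,\infty]$ form the closed first quadrant $Q$.

Let $\Gamma$ be a closed arc of length less than $\pi$, disjoint from $Q$, whose endpoints are not atoms of $\nu^++\nu^-$. Choose finitely many non-atoms, including these endpoints, such that all gaps between them are shorter than $\pi$, and none lies in $Q$ or in the interior of $\Gamma$. Some convex polygon has exactly these inner edge normals. Each gap is the set of directions for which one vertex is the unique minimizer.

Lift the vertex belonging to $\Gamma$ to height $1$, leave the others at height $0$, and let $X\subset\mathbb R^3$ be their convex hull. With $c=e_1$ and $g=e_2$, this instance is tie-free for $\nu$, and $c$ and $g$ have the same unique minimizer. Hence $B_\nu(I)=0$. Its third coordinate is $(\nu^+-\nu^-)(\Gamma)$. Such arcs determine the signed measure outside $Q$, so it vanishes there. ∎

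### B.5 Proof of Proposition 6.4

Every point of $\mathcal U_\nu(I_0)$ has third coordinate $0$. Every point of $\mathcal G_0(I_0)+\varepsilon(X-X)$ has third coordinate at least $1-\varepsilon$. Theorem 5.2 with $d=3$ gives the lower bound.

For the upper bound we may assume $c\ne0$, since otherwise $I_0$ is not a part of the instance. Query $c$ and call the answer $a_0$. For $j=1,\dots,n$, use Gram-Schmidt to choose a unit vector orthogonal to $t_1,\dots,t_{j-1}$, give it a uniformly random sign, and query the result $q_j$. Put

$$t_j=\begin{cases}a_j-a_0&\text{if }\langle q_j,a_j-a_0\rangle\ne0,\\ q_j&\text{otherwise.}\end{cases}$$

Return $2^n\sum_{j=1}^n(a_j-a_0)$.

Since $\langle q_j,t_j\rangle\ne0$, the vectors $t_j$ form a basis. If $\langle q_j,\cdot\rangle$ is not constant on $X$, then at least one of the two signs leads to the first case. So with probability at least $2^{-n}$, every $t_j$ from the second case is orthogonal to $X-X$. On this event, counting dimensions shows that the vectors $a_j-a_0$ span the linear span of $X-X$.

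Now fix a representation $I=M(I_0\times J)$, and let $h$ read off the third coordinate of the $I_0$-block. The functional $h$ takes the values $0$ and $1$ on vertices, it is not constant on $X$, and $h(a_0)=0$. Thus $\sum_jh(a_j-a_0)$ is always nonnegative, and it is at least $1$ on the event above. The expected output therefore has $h\ge1$. ∎

### B.6 Proof of Theorem 6.5

We use the following uniform law of large numbers. If $F(\Theta,Z)$ is bounded and semialgebraic, and $Z^1,Z^2,\dots$ are independent copies of $Z$, then

$$\mathbb E\sup_\Theta\Big\|\frac1m\sum_{r=1}^mF(\Theta,Z^r)-\mathbb E_ZF(\Theta,Z)\Big\|\to0.\tag{10}$$

This holds because semialgebraic families have finite VC dimension (Goldberg & Jerrum, 1995), and bounded VC-subgraph classes are Glivenko-Cantelli (van der Vaart & Wellner, 1996, Sections 2.4 and 2.6).

Linear schemes and lexicographic oracles act separately on the parts of a batch. By (S2), it suffices to treat the batch $I$ of the given instances. Run the algorithm on $O(I^m)$, where $I^m$ is the batch of $m$ copies and $O$ is a Haar-distributed orthogonal matrix. Break ties lexicographically in the coordinates of $I^m$, and express all vectors in those coordinates.

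Before the $j$-th call, let $S$ be the span of the cost, the loss gradient, and the earlier queries and answers. Condition on the seed, on these vectors, and on their images under $O$. Then $O$ is Haar-distributed subject to its values on $S$. The next query is therefore a known vector in $S$ plus a known multiple of a uniform unit vector in $S^\perp$.

On an enlarged probability space, write this unit vector as $\Pi_{S^\perp}Z_j/\|\Pi_{S^\perp}Z_j\|$, with $Z_j$ standard Gaussian and independent of the past. Since $\Pi_{S^\perp}Z_j-Z_j\in S$, induction shows that every query has the form (3). The scalar coefficients are random. Collect them, together with the $\lambda_j$, in a vector $\Theta_m$.

Let $F(\Theta,Z)$ be the output on $I$ of the linear scheme with coefficients $\Theta$ and noise $Z=(Z_1,\dots,Z_k)$. It is semialgebraic. On the allowed coefficients it takes values in $\frac K2(X-X)$.

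The $r$-th block of the algorithm's output is $F(\Theta_m,Z^r)$, where the noise blocks $Z^1,\dots,Z^m$ are independent standard Gaussians. By orthogonal invariance, (S2) and convexity,

$$\mathbb E\,\frac1m\sum_{r=1}^mF(\Theta_m,Z^r)\in\mathcal G(I).$$

By (10), this vector differs by $o(1)$ from $\mathbb E\,F(\Theta_m,Z')$, where $Z'$ is fresh noise independent of $\Theta_m$. The difference lies in the linear span of $X-X$, so it lies in $\varepsilon(X-X)$ for large $m$. The law of $\Theta_m$ is the required distribution. ∎
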